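\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Counting Shows that First Order Methods Need Exponential Time to Minimize Non-Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a machine learning model often means minimizing a non-convex function from noisy values and gradients. Kesari and Honorio stated that every method with $T$ steps and $\ell$ oracle answers per step has worst case error $\Omega(\sqrt{2^d/(T\ell)})$ in dimension $d$. In this work, we prove this bound by counting. We hide a single well in one of the $2^d$ orthants and use an unbiased oracle that answers zero unless a coin lands heads. A method can then check only one orthant per head, and the theorem follows from the expected number of heads. The proof covers adaptive randomized methods in every dimension, gives an explicit constant, and uses no information theory.
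\end{abstract}

\section{Introduction}

First order methods are the standard way to train models with non-convex losses, and most guarantees for them are local. Under suitable assumptions, gradient descent avoids strict saddle points \cite{Lee}. It may need exponential time to do so \cite{Du}, while a perturbed version escapes quickly \cite{Jin}. Kesari and Honorio \cite{KH} studied the cost of reaching a \emph{global} minimizer. Their main result \cite[Theorem 4.1]{KH} states that for a universal constant $c_0>0$ and for $\ell\le 2^d$, the minimax error satisfies
\begin{equation}\label{eq:KH}
\sup_\phi \epsilon^*(\mathcal F_{ncv},\phi)\ \ge\ c_0\sqrt{\frac{2^d}{T\ell}},
\end{equation}
where the supremum is over stochastic first order oracles. Their argument adapts the treatment of convex optimization by Agarwal et al.\ \cite{ABRW}. It builds doubly exponentially many functions from a Hamming packing, reduces optimization to identifying the function, and applies a conditional form of Fano's inequality (see Section \ref{sec:info}).

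Two elementary ideas are closer to our proof. The first is the classical lower bound for noiseless Lipschitz optimization \cite{NY}, \cite[Theorem 1.1.2]{Nesterov}, which answers zero to every query and then places a well where the method has not looked (see Section \ref{sec:exact}). The second is the oracle that answers zero with high probability and otherwise rescales the true answer. Arjevani et al.\ \cite{Arjevani} used noise of this kind to amplify a lower bound for finding stationary points (see Section \ref{sec:bernoulli}). Neither idea is ours.

In this work, we show that together they reduce \eqref{eq:KH} to one counting inequality, which holds for every outcome of the randomness. The only probabilistic step in the lower bound is linearity of expectation. We obtain $c_0=1/32$ for unit noise on the cube $[-1/2,1/2]^d$. The domain and the noise level are left open in \cite{KH}, so we keep both as parameters. The whole proof is in Sections \ref{sec:form} and \ref{sec:main}.

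\section{Preliminaries}

This section fixes the oracles, the methods and the function class.

\subsection{Notation}

The domain $\mathcal D\subseteq\R^d$ is any set that contains a cube $[-R,R]^d$ with $R>0$. The construction in \cite{KH} places wells at all points of $\{-1/2,1/2\}^d$, which corresponds to $R=1/2$. We fix $p\in[1,\infty]$ and write $e_i$ for the $i$th coordinate vector.

For a Lipschitz function $g$ on $\R^d$, the set $\partial g(x)$ is $\{\nabla g(x)\}$ where $g$ is differentiable, and the Clarke subdifferential elsewhere. We use three standard properties \cite[Chapter 2]{Clarke}. It is the usual subdifferential when $g$ is convex near $x$. It contains $0$ when $x$ maximizes $g$. Its elements have $\ell_1$ norm at most $L$ when $g$ is $L$-Lipschitz. Here and below, Lipschitz constants refer to $\norm{\cdot}_\infty$.

\subsection{Stochastic first order oracles}

\begin{definition}\label{def:oracle}
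A stochastic first order oracle $\phi$ answers a query $x\in\mathcal D$ about a function $g$ with a freshly drawn pair $(\widehat g(x),\widehat v(x))$ such that $\E[\widehat g(x)]=g(x)$ and $\E[\widehat v(x)]\in\partial g(x)$. We consider two ways of limiting its noise, each required for all $g$ and $x$:
\begin{align}
\E\norm{\widehat v(x)-\E[\widehat v(x)]}_p^2&\le\sigma^2, \tag{V}\label{eq:V}\\
\E\norm{\widehat v(x)}_p^2&\le\sigma^2. \tag{M}\label{eq:M}
\end{align}
\end{definition}

We treat both because \cite[Definition 2.1]{KH} displays a bound on $\E\norm{\widehat v(x)}_p$, while the accompanying text speaks of the variance. Condition \eqref{eq:M} gives $\E\norm{\widehat v(x)}_p\le\sigma$, so a lower bound under \eqref{eq:M} also holds under that first moment condition.

\subsection{Non-convex optimization in the oracle model}

A method $\mathcal M$ runs for $T$ steps and receives up to $\ell$ answers per step. We grant it the most generous form of this budget: $n=T\ell$ successive queries, each a measurable function of a random seed and of all earlier answers. It then outputs a nonempty finite set $\mathcal S\subseteq\mathcal D$. As in \cite{KH}, its error is the sum of the optimality gaps,
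\[
\epsilon(\mathcal M,g,\phi)=\sum_{x\in\mathcal S}\Big(g(x)-\inf_{\mathcal D}g\Big).
\]
The usual setting of a single output point is the case $|\mathcal S|=1$. The minimax error over a class $\mathcal F$ is
\[
\epsilon^*(\mathcal F,\phi)=\inf_{\mathcal M}\ \sup_{g\in\mathcal F}\ \E[\epsilon(\mathcal M,g,\phi)].
\]

\subsection{Function class of interest}

Let $\mathcal F_{ncv}$ consist of the Lipschitz functions on $\R^d$ that are non-convex on $\mathcal D$ and attain a minimum over $\mathcal D$. Let $\mathcal F_{ncv}^{\sigma}$ consist of its $\sigma$-Lipschitz members. Only finitely many functions enter the proof, and the lower bounds apply to any class that contains them.

\section{Problem Formulation}\label{sec:form}

We first define the difficult functions, then the oracle, and then prove the counting inequality.

\subsection{Constructing a difficult subclass of functions}

Take $N\ge2$ disjoint open cubes $C_z=\{x:\norm{x-z}_\infty<r\}$ inside $[-R,R]^d$, indexed by their centers $z\in\mathcal Z$. Given a slope $a>0$, let $\mathcal G$ consist of the $N$ functions
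\[
g_z(x)=a\min\{\norm{x-z}_\infty-r,\ 0\},\qquad z\in\mathcal Z.
\]
The function $g_z$ is $a$-Lipschitz, vanishes outside $C_z$, and has minimum $g_z(z)=-ar$. It is non-convex, since it vanishes both at any other center $z'$ and at the midpoint $(z+z')/2$.

For $x\in C_z$, put $v_z(x)=a\operatorname{sign}(x_i-z_i)e_i$, where $i$ is the first index that maximizes $|x_i-z_i|$. This is a subgradient of $a\norm{\cdot-z}_\infty$ at $x$. For $x\notin C_z$, put $v_z(x)=0$; such a point maximizes $g_z$. In both cases $v_z(x)\in\partial g_z(x)$ and $\norm{v_z(x)}_p\le a$.

\subsection{Oracle answers and coin tossing}

Let $q\in(0,1]$. At the $t$th query, the oracle $\phi_q$ tosses a new coin $b_t\sim\mathrm{Bernoulli}(q)$. If the function is $g_z$ and the query is $x$, it returns
\[
\big(\widehat g(x),\widehat v(x)\big)=\frac{b_t}{q}\,\big(g_z(x),v_z(x)\big).
\]
For functions outside $\mathcal G$ it answers without noise. The factor $b_t/q$ has mean $1$ and second moment $1/q$. Hence the oracle is unbiased, and on $\mathcal G$,
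\begin{equation}\label{eq:moments}
\E\norm{\widehat v(x)-v_z(x)}_p^2\le\frac{a^2(1-q)}{q},
\qquad
\E\norm{\widehat v(x)}_p^2\le\frac{a^2}{q}.
\end{equation}

\subsection{A lower bound by counting heads}

\begin{lemma}\label{lem:count}
Every method $\mathcal M$ that makes $n$ queries satisfies
\[
\max_{z\in\mathcal Z}\ \E[\epsilon(\mathcal M,g_z,\phi_q)]\ \ge\ ar\Big(1-\frac{1+nq}{N}\Big).
\]
\end{lemma}

\begin{proof}
Fix the seed of the method and the coins $b_1,\dots,b_n$, using the same ones for every $z$. Run the method with every answer equal to $(0,0)$. Let $x_1,\dots,x_n$ be its queries and let $x_0$ be one of its output points. Mark each cube that contains $x_0$ or contains a query $x_t$ with $b_t=1$. The cubes are disjoint, so at most $1+\sum_t b_t$ of them are marked.

Suppose $C_z$ is unmarked. For each $t\ge1$, either $b_t=0$ or $x_t\notin C_z$, so the oracle for $g_z$ answers $x_t$ with $(0,0)$. By induction on $t$, the run on $g_z$ is exactly the run above. Its output contains $x_0\notin C_z$, so its error is at least $ar$. Errors are nonnegative, and therefore
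\[
\sum_{z\in\mathcal Z}\epsilon(\mathcal M,g_z,\phi_q)\ \ge\ ar\Big(N-1-\sum_{t=1}^n b_t\Big).
\]
Take expectations over the seed and the coins, and divide by $N$.
\end{proof}

\section{Main Theorem and Proof}\label{sec:main}

The theorem follows by placing one cube in each orthant.

\begin{theorem}\label{thm:main}
Let $\mathcal D\supseteq[-R,R]^d$, $\sigma>0$ and $p\in[1,\infty]$. For all integers $d,T,\ell\ge1$,
\begin{align}
\sup_{\phi\text{ satisfying \eqref{eq:V}}}\epsilon^*(\mathcal F_{ncv},\phi)
&\ \ge\ \frac{\sigma R}{16}\sqrt{\frac{2^d}{T\ell}},\label{eq:mainV}\\
\sup_{\phi\text{ satisfying \eqref{eq:M}}}\epsilon^*(\mathcal F^{\sigma}_{ncv},\phi)
&\ \ge\ \frac{\sigma R}{16}\min\bigg\{2,\sqrt{\frac{2^d}{T\ell}}\bigg\}.\label{eq:mainM}
\end{align}
\end{theorem}

\begin{proof}
Take $r=R/2$ and $\mathcal Z=\{-r,r\}^d$, so that $N=2^d$. Put $s=2^d/(4n)$ and $q=\min\{1,s\}$, where $n=T\ell$. Then $(1+nq)/N\le\frac12+\frac14$. By Lemma \ref{lem:count}, every method has expected error at least $aR/8$ on some $g_z$. It remains to choose the slope.

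For \eqref{eq:mainV}, take $a=\sigma\sqrt s$. The first bound in \eqref{eq:moments} is zero if $q=1$ and at most $\sigma^2$ if $q=s$, so \eqref{eq:V} holds.

For \eqref{eq:mainM}, take $a=\sigma\sqrt q\le\sigma$. Then $\mathcal G\subseteq\mathcal F^\sigma_{ncv}$ and the second bound in \eqref{eq:moments} equals $\sigma^2$. Exact subgradients of the other members of $\mathcal F^\sigma_{ncv}$ have norm at most $\sigma$, so \eqref{eq:M} holds.
\end{proof}

With $\sigma=1$ and $R=1/2$, inequality \eqref{eq:mainV} is \eqref{eq:KH} with $c_0=1/32$, and the restriction $\ell\le2^d$ is not needed. Under either noise condition, reaching an expected error $\epsilon<\sigma R/8$ against every admissible oracle requires
\[
T\ \ge\ \frac{\sigma^2R^2}{256}\cdot\frac{2^d}{\ell\,\epsilon^2}.
\]

\section{Discussion}

Nothing in this section is needed for the proof of Theorem \ref{thm:main}.

\subsection{Comparison with the statement in \cite{KH}}

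Under the moment condition, \eqref{eq:mainM} gives \eqref{eq:KH} whenever $T\ell\ge2^{d-2}$. It gives \eqref{eq:KH} for all $T$ and $\ell$ if $\mathcal D=\R^d$ or if the supremum ranges over all noise levels, since $R$ or $\sigma$ can then be taken large.

When the cube and the moment bound are both fixed, a cap on the error is unavoidable. Indeed, let $\mathcal D=[-R,R]^d$ and $\E\norm{\widehat v(x)}_p\le\sigma$. Then $\norm{\nabla g}_1\le d\sigma$ almost everywhere in $\mathcal D$, so the origin has error at most $d\sigma R$. For large $d$ this is less than $c_02^{d/2}$, and the uncapped inequality fails at $T=\ell=1$. On $\mathcal F_{ncv}^\sigma$ the origin has error at most $\sigma R$, so our cap is correct up to a factor of $8$. The argument in \cite{KH} is also limited to small errors: it takes $\epsilon=\delta/144$ with $\delta\le1/4$, which lies within our range $\epsilon<1/16$.

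The oracle constructed in \cite{KH} returns one answer per step, formed by averaging over $\ell$ coins. Our bounds hold in that format too. The average of $\ell$ independent answers of $\phi_q$ is unbiased, inherits \eqref{eq:V} or \eqref{eq:M} by convexity, and can be simulated with $\ell$ queries. Our model also lets the method probe any $\ell$ of the $2^d$ orthants in each step and see each answer separately.

\subsection{Comparison with information theoretic arguments \cite{KH,ABRW,Auer}}\label{sec:info}

The argument in \cite{KH} uses a packing of $\{-1,1\}^{2^d}$, random well depths, a case analysis of the discrepancy between two functions, a reduction to testing, a mutual information estimate and Fano's inequality. None of these is needed here. Our proof also supplies a step that is missing there. The information bound in \cite[Lemma 3.3]{KH} is $\ell T(1+2\delta)^2$, which does not tend to zero with $\delta$. As written, it yields $T\ell=\Omega(2^d)$ but not the factor $\epsilon^{-2}$.

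A shorter standard route treats the orthants as the arms of a bandit and follows the lower bound of Auer et al.\ \cite{Auer}; see also \cite[Chapter 2]{Slivkins}. That route shares with ours the idea of one good arm and the comparison with a run in which no arm is good. It still needs the chain rule for the Kullback--Leibler divergence of an adaptive experiment, an estimate of the divergence between two noise laws, and Pinsker's inequality. In Lemma \ref{lem:count} the two runs are identical for every unmarked cube, so there is no distance between distributions to estimate.

The price is that $\phi_q$ has rare gradients of size $a/q$, whereas the oracle of \cite{KH} has bounded answers. The definition in \cite{KH} restricts only a moment, so it permits this. The next subsection shows that large answers can be avoided when $d\ge2$.

\subsection{Comparison with noiseless lower bounds \cite{NY,Nesterov,MV}}\label{sec:exact}

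For $q=1$, Lemma \ref{lem:count} is the classical argument, and our wells are those of \cite[Theorem 1.1.2]{Nesterov}. A version for adaptive randomized methods that observe function values appears in \cite{MV}. To recover its rate, cut $[-R,R]^d$ into $N=m^d$ equal cubes, where $m=\lceil(4n)^{1/d}\rceil\le2(4n)^{1/d}$, and take $a=\sigma$. Then $r=R/m$ and $(1+n)/N\le1/2$, so
\[
\epsilon^*(\mathcal F^\sigma_{ncv},\phi_1)\ \ge\ \frac{\sigma R}{2m}\ \ge\ \frac{\sigma R}{8}\,s^{1/d},
\qquad s=\frac{2^d}{4n}.
\]
For $d\ge2$ we have $s^{1/d}\ge\min\{1,\sqrt s\}$, so \eqref{eq:mainM} holds even for an exact oracle. For $d\ge3$ and large $n$ the classical rate is the larger one, so \eqref{eq:KH} is not the minimax rate of the Lipschitz class.

The noiseless argument alone cannot give all of \eqref{eq:mainM}. On the interval $[-R,R]$, exact values on a uniform grid achieve error $\sigma R/n$, which is far below $\sigma R/\sqrt n$. A proof along those lines therefore needs a separate stochastic argument for $d=1$. The coin removes this case distinction, along with the choice and rounding of the grid.

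\subsection{Comparison with Bernoulli oracles \cite{Arjevani,RFGS}}\label{sec:bernoulli}

Arjevani et al.\ reveal a new coordinate of a chain-like function with probability of order $\epsilon^2/\sigma^2$, and observe that the noiseless complexity is then multiplied by $\sigma^2/\epsilon^2$. The gradient estimator of $\phi_q$ is the naive construction that they describe, and then refine, in \cite[Section 3.2]{Arjevani}. Rudomanov et al.\ \cite{RFGS} use an erasure oracle for convex problems with heavy-tailed noise. Our bound is an instance of the same multiplication, applied to a search among $2^d$ orthants. The orthants can be searched in any order, so we need neither the Chernoff bound on progress along a chain nor the random rotations of \cite{Arjevani}.

\section{Conclusion}

The lower bound of Kesari and Honorio is the product of two costs. There are $2^d$ places to look, and an unbiased oracle with bounded variance can make each look cost on the order of $\sigma^2R^2/\epsilon^2$ answers. A count of marked cubes shows that adaptivity and randomization cannot avoid either cost.

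\begin{thebibliography}{99}

\bibitem{ABRW} A.~Agarwal, P.~L. Bartlett, P.~Ravikumar and M.~J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. \emph{IEEE Transactions on Information Theory}, 58(5), 2012. arXiv:1009.0571.

\bibitem{Arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023. arXiv:1912.02365.

\bibitem{Auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{Du} S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos and A.~Singh. Gradient descent can take exponential time to escape saddle points. In \emph{NeurIPS}, 2017.

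\bibitem{Jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade and M.~I. Jordan. How to escape saddle points efficiently. In \emph{ICML}, 2017.

\bibitem{KH} K.~R. Kesari and J.~Honorio. First order methods take exponential time to converge to global minimizers of non-convex functions. arXiv:2002.12911, 2020.

\bibitem{Lee} J.~D. Lee, M.~Simchowitz, M.~I. Jordan and B.~Recht. Gradient descent only converges to minimizers. In \emph{COLT}, 2016.

\bibitem{MV} C.~Malherbe and N.~Vayatis. Global optimization of Lipschitz functions. In \emph{ICML}, 2017. arXiv:1703.02628.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{RFGS} M.~Rudomanov, I.~Fomin, A.~V. Gasnikov and F.~S. Stonyakin. Descending Everest, Part IV: Oracle complexity of convex stochastic optimization under $(L_0,L_1)$-smoothness. arXiv:2612.10111, 2026.

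\bibitem{Slivkins} A.~Slivkins. Introduction to multi-armed bandits. arXiv:1904.07272, 2019.

\end{thebibliography}

\end{document}
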